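\documentclass[aps,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left<#1\right>}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{How accurately can a differencing scheme reconstruct a 2nd order stochastic process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A process obeying a stochastically forced second order differential equation is often observed through its
positions only, and its velocities are reconstructed by a differencing scheme. The usual schemes distort the
statistics of the series at first order in the sampling step $\Delta$. We determine how far this distortion can be
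reduced by linear schemes of any width, assuming smooth coefficients, stationary velocities and uncorrelated Gaussian
measurement noise of variance $V\le1$. The smallest error that a single scheme can guarantee for smooth statistics is
of order $\Delta^2+(V\Delta)^{2/5}$ if the driving noise may be multiplicative. It is of order
$\Delta^{16/5}+(V\Delta)^{4/7}$ for additive noise in two or more dimensions. For scalar processes with additive
noise it is of order $\Delta^4+(V\Delta)^{4/7}$, up to an arbitrarily small loss in the exponent of the lower bound.
Without measurement noise, an explicit five-point scheme reaches order two in general, and a nine-point scheme
reaches order four in the scalar additive case. A Markov analysis at lags beyond the width of these schemes
needs no correction terms.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}

\noindent Systems with inertia are commonly described by a second order equation
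\begin{equation}\label{sde}
\ddot X=f(X,\dot X)+g(X,\dot X)\,\xi(t),\qquad X\in\mathbb{R}^N,
\end{equation}
where $\xi$ is standard Gaussian white noise and the equation is read in the It\^o sense. The driving noise is
called additive if $g$ is constant. Together with the velocity $U=\dot X$, the position forms a Markov process
$Y=(X,U)$. Its drift and diffusion functions $D^{(1)}$ and $D^{(2)}$ are the coefficients of $\tau$ in the first two
conditional moments of $Y(t+\tau)-Y(t)$. A standard Markov analysis (SMA) estimates them by a polynomial fit in
$\tau$ \cite{friedrich11}.

Often only positions are recorded, with a sampling step $\Delta$ and with measurement noise of variance $V$. The
velocities then have to be reconstructed. Lehle and Peinke \cite{lehle15} showed that a forward difference turns the
second moment $\tau gg^t$ of the velocity increments into $(\tau-\Delta/3)gg^t$ and adds a spurious drift. At lags of
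a few steps, the resulting bias of an SMA persists as $\Delta\to0$. Their modified embedding approach (MEA) keeps the
forward difference and corrects the moments afterwards, for weak noise $V=O(\Delta^3)$.

The factor $2/3$ at $\tau=\Delta$ was also found by Gloter \cite{gloter00}. Later work has provided corrections for
linear models \cite{pedersen16}, likelihoods that avoid the embedding \cite{ferretti20}, and corrected projection
estimators \cite{brueckner20,low26}. One-parameter families of three-point velocities are compared in
\cite{brueckner20,md25}. Closest to our point of view are Gr{\o}nbech-Jensen and Farago \cite{gjf19}; see also
\cite{gj24}. They choose finite difference velocities for their statistics, and they show that no on-site velocity
of their family gives the exact kinetic temperature. Their results concern the output of a numerical integrator with
known parameters, and the exactness statements are for linear systems.

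The aim of this paper is to find out how much of the error in \cite{lehle15} is due to the forward difference and how
much is unavoidable. We allow all linear schemes that treat the components of $X$ alike, with width and weights
depending on $\Delta$ and $V$ in any way. For the smooth processes specified in Sec.~\ref{sec_schemes}, the best
error that can be guaranteed for the statistics of the reconstructed series turns out to be of order
\begin{subequations}\label{rates}
\begin{align}
E_1&=\Delta^{2}+(V\Delta)^{2/5} &&\text{(class 1: general $g$, $N\ge1$)},\\
E_2&=\Delta^{16/5}+(V\Delta)^{4/7} &&\text{(class 2: constant $g$, $N\ge2$)},\\
E_3&=\Delta^{4}+(V\Delta)^{4/7} &&\text{(class 3: constant $g$, $N=1$)}.
\end{align}
\end{subequations}
In classes 1 and 2 our upper and lower bounds agree up to constants. In class 3 the lower bound is of order
$E_3^{1+\eta}$ for every $\eta>0$. So the known bias can be removed by changing the weights alone, but, in contrast
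to the differentiation of smooth signals, the order cannot be raised indefinitely. Like the order barrier for
splitting methods with positive steps \cite{sheng89,suzuki91}, these limits come from error terms of fixed sign.

The paper proceeds as follows. Sec.~\ref{sec_schemes} fixes the setting. Order conditions are derived in
Sec.~\ref{sec_cond} and solved in Sec.~\ref{sec_modified}, which gives the upper bounds. Sec.~\ref{sec_resolution}
relates the weights of a scheme to the time scale that it resolves. This is applied to test cases with
multiplicative and additive noise in Secs.~\ref{sec_mult} and \ref{sec_add}, which give the lower bounds. Three
technical steps are carried out in the appendices.

\section{Differencing schemes and their errors}
\label{sec_schemes}

\noindent A solution of Eq.~(\ref{sde}) will be called {\em admissible} if $f$ and $g$ are smooth, all their
derivatives of order at least one are bounded, $gg^t$ is positive definite, and $Y$ is stationary with finite moments
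of all orders. As usual for freely moving particles, position components on which $f$ and $g$ do not depend are exempt
from stationarity. They are set to zero at $t=-1$.

The data are $\tilde X(j\Delta)=X(j\Delta)+\Gamma_j$. The $\Gamma_j$ are centered Gaussian vectors with covariance
$V\,\mathrm{Id}$, independent of each other and of $X$. Throughout, $0<\Delta\le1$ and $0\le V\le1$. A {\em scheme}
consists of finitely many real weights $b_j,c_j$ with $\sum b_j=1$, $\sum c_j=0$ and $\Delta\sum jc_j=1$. It produces
the series $Y^*=(X^*,U^*)$,
\begin{equation}
X^*(t)=\sum_j b_j\tilde X(t+j\Delta),\qquad U^*(t)=\sum_j c_j\tilde X(t+j\Delta).
\end{equation}
The scheme has half-width $\theta\in\Delta\mathbb{N}$ if its weights vanish for $|j|\Delta>\theta$. It is symmetric
if $b_{-j}=b_j$ and $c_{-j}=-c_j$. Writing positions as integrals of $U$ gives
\begin{equation}\label{def_k}
U^*(0)=\int k(s)U(s)\,ds+\sum_jc_j\Gamma_j,\qquad k(s):=\sum_{j\Delta>s}c_j .
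\end{equation}
The kernel $k$ is constant between sampling times, has compact support and satisfies $\int k=1$. Each component of
the last sum has the variance
\begin{equation}
\sigma^2:=V\sum_jc_j^2 .
\end{equation}

A {\em test function} is a smooth function that grows at most polynomially, together with each of its derivatives.
The error of a scheme for a test function $\phi$ and a lag $\tau\in\Delta\mathbb{N}$ is
\begin{equation}\label{def_e}
e(\phi,\tau):=\av{\phi(Y^*(0),Y^*(\tau))}-\av{\phi(Y(0),Y(\tau))}.
\end{equation}
These are the systematic errors that enter an SMA with smooth bins. Our upper bounds will hold for all test
functions. Our lower bounds only use the {\em moment error of degree $n$}. This is the largest value of $|e|$ over
the monomials of degree at most $n$ in the stationary components of $Y(0)$.

The symbols $C$ and $c$ (without index) denote positive constants that do not depend on $\Delta$, $V$ or $\tau$.
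In the lower bounds they do not depend on the scheme either.

\section{Conditional expectations of $Y^*$}
\label{sec_cond}

\noindent In this section a symmetric scheme with half-width $\theta\le1/2$ is considered. It is described by the even
functions
\begin{equation}
\alpha(s):=-\frac12\int|s-t|\,k(t)\,dt,\qquad \beta(s):=-\frac12\sum_jb_j|s-j\Delta| .
\end{equation}
For $|s|\ge\theta$ both agree with $\alpha_0(s):=-|s|/2$. The constants in this section may depend on a bound for
$|\alpha'|$ and $|\beta'|$. We also put $K(s):=\frac12+\alpha'(s)=\int_s^\infty k$. This function is piecewise linear, and
\begin{equation}\label{c_from_K}
\Delta c_j=K(j\Delta-\Delta)-2K(j\Delta)+K(j\Delta+\Delta).
\end{equation}

First let $V=0$. On $[-\theta,\theta]$ define two auxiliary processes by
\begin{equation}
dP=(\tfrac12+\beta')\,U\,ds,\qquad dQ=K\,dU,\qquad (P,Q)(-\theta)=Y(-\theta).
\end{equation}
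Integration by parts gives $(P,Q)(\theta)=Y^*(0)$. For $\alpha=\beta=\alpha_0$ the same construction gives the true
value $Y(0)$. In the variables $(x,u,p,q)$, the process $(Y,P,Q)$ has the generator
\begin{equation}
\cG_s=\cM+\alpha'(s)\cA+\beta'(s)\cB+K(s)^2\cD,\qquad \cM:=\cL+\tfrac12(\cA+\cB).
\end{equation}
Here $\cL$ is the generator of $Y$ and, with summation over repeated indices,
\begin{equation}
\cA=f_j\p_{q_j}+(gg^t)_{ij}\p_{u_i}\p_{q_j},\qquad \cB=u_j\p_{p_j},\qquad
\cD=\tfrac12(gg^t)_{ij}\p_{q_i}\p_{q_j}.
\end{equation}
Applying Dynkin's formula $m$ times to a test function $\Phi$ yields
\begin{equation}\label{dynkin}
\av{\Phi(Y(\theta),Y^*(0))}\big|_{Y(-\theta)=y}=\sum_{n<m}(S_n\Phi)(y,y)+O(\theta^m),\qquad
S_n:=\!\!\int\limits_{-\theta<s_1<\dots<s_n<\theta}\!\!\cG_{s_1}\cdots\cG_{s_n}\,ds ,
\end{equation}
with $S_0=1$. The constant in the remainder grows at most polynomially in $y$. It remains to compare the
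operators $S_n$ with those for $\alpha=\beta=\alpha_0$.

Since $\alpha'$ and $\beta'$ are odd, $S_1=2\theta\cM+\cD\int_{-\theta}^\theta(\frac14+\alpha'^2)$. So $S_1$ is exact if
\begin{equation}\label{cond1}
\int(\alpha'^2-\tfrac14)\,ds=2\int_0^\infty(K^2-K)\,ds=0 .
\end{equation}

Next let $g$ be constant. Then $\cD$ and $[\cA,\cB]=(gg^t)_{ij}\p_{p_i}\p_{q_j}$ commute with all of the above
operators. We calculate with formal power series in $\theta$, counting $s$, $\alpha$ and $\beta$ as quantities of
order $\theta$. The series $\sum S_n$ is the value at $s=\theta$ of the solution of $S'=S\cG_s$, $S(-\theta)=1$.
Put $T(s):=e^{\beta(s)\cB}e^{\alpha(s)\cA}$ and $\tilde S:=ST^{-1}$. Then
\begin{equation}
\tilde S'=\tilde S\,(T\cG_sT^{-1}-T'T^{-1})=\tilde S\,\big(T\cM T^{-1}+\alpha\beta'[\cA,\cB]+K^2\cD\big).
\end{equation}
The boundary values $T(\pm\theta)$ do not depend on the scheme. The last two terms contribute the factor
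$\exp([\cA,\cB]\int\alpha\beta'+\cD\int K^2)$, with integrals over $[-\theta,\theta]$. This factor is exact, because
$\alpha\beta'$ is odd and because of Eq.~(\ref{cond1}). Finally,
\begin{equation}
T\cM T^{-1}=\cM+\alpha[\cA,\cM]+\beta[\cB,\cM]+\frac{\alpha^2}2[\cA,[\cA,\cM]]
+\frac{\beta^2}2[\cB,[\cB,\cM]]+\alpha\beta[\cB,[\cA,\cM]]+O(\theta^3).
\end{equation}
An iterated integral with two factors other than $\cM$ is of order $\theta^4$. Up to third order, the scheme therefore
enters linearly, through the integrals of $\alpha$, $\beta$, $s\alpha$, $s\beta$, $\alpha^2$, $\beta^2$ and
$\alpha\beta$. Those of $s\alpha$ and $s\beta$ vanish by symmetry. We require
\begin{subequations}\label{cond2}
\begin{align}
\int(\alpha-\alpha_0)\,ds&=\int(\alpha^2-\alpha_0^2)\,ds=0,\label{cond2a}\\
\int(\beta-\alpha_0)\,ds&=\int(\beta^2-\alpha_0^2)\,ds=0.\label{cond2b}
\end{align}
\end{subequations}
Then $\int(\alpha\beta-\alpha_0^2)=-\frac12\int(\alpha-\beta)^2$. Hence $S_1$ and $S_2$ are exact, and $S_3$ has the error
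\begin{equation}\label{residual}
-\frac12\int(\alpha-\beta)^2ds\;[\cB,[\cA,\cM]].
\end{equation}
By the Jacobi identity this commutator equals $[\cA,[\cB,\cL]]$. It vanishes for $N=1$, where
$\cA=(f+g^2\p_u)\p_q$ and $[\cB,\cL]=-(f+g^2\p_u)\p_p$.

Now let $2\theta\le\tau\le1$. In Eq.~(\ref{def_e}) we first replace $Y^*(\tau)$ by $Y(\tau)$. For this we condition
on the past up to time $\tau-\theta$, which determines $Y^*(0)$, and use Eq.~(\ref{dynkin}). Then we replace $Y^*(0)$
by $Y(0)$, using Eq.~(\ref{dynkin}) with $\Phi(y',y^*)=\av{\phi(y^*,Y(\tau))}|_{Y(\theta)=y'}$. For our coefficients,
such a conditional expectation is again a test function, with bounds that are uniform in $\tau\le1$
\cite[Sec.~4.8]{platen99}.

Measurement noise adds an independent centered Gaussian vector to the arguments of $\phi$. By a second order Taylor
expansion, it changes $e$ by $O(V\sum(b_j^2+c_j^2))$, as long as this quantity is bounded. In summary,
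\begin{equation}\label{upper}
|e(\phi,\tau)|\le C\,V\sum_j(b_j^2+c_j^2)+C\begin{cases}
\theta^2 & \text{in class 1, given Eq.~(\ref{cond1})},\\
\theta^4+\int(\alpha-\beta)^2 & \text{in class 2, given Eqs.~(\ref{cond1}), (\ref{cond2})},\\
\theta^4 & \text{in class 3, given Eqs.~(\ref{cond1}), (\ref{cond2})}.
\end{cases}
\end{equation}

\section{Modified differencing schemes}
\label{sec_modified}

\noindent The simplest solutions leave the positions unchanged. Then $\beta=\alpha_0$, so that Eq.~(\ref{cond2b})
holds. The velocity weights are determined by the values of $K$ at the positive sampling times, since $K(0)=1/2$.

For $\theta=2\Delta$ and $K(\Delta)=\kappa$, Eq.~(\ref{cond1}) reads $4\kappa^2-5\kappa-1=0$. The negative root gives
the five-point scheme
\begin{equation}\label{five}
U^*(t)=\frac{\sqrt{41}-3}{4\Delta}\big[\tilde X(t+\Delta)-\tilde X(t-\Delta)\big]
-\frac{\sqrt{41}-5}{8\Delta}\big[\tilde X(t+2\Delta)-\tilde X(t-2\Delta)\big].
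\end{equation}
Its weights are about $0.851$ and $-0.175$, whereas the classical five-point scheme has $2/3$ and $-1/12$. For $V=0$
its error is $O(\Delta^2)$ for every admissible process.

For $\theta=4\Delta$ put
\begin{equation}
K(\Delta)=\nu-2\mu-\tfrac1{12},\qquad K(2\Delta)=\mu-2\nu,\qquad K(3\Delta)=\nu .
\end{equation}
For $s>0$ one has $\alpha(s)-\alpha_0(s)=-\int_s^\infty K$, so $\int(\alpha-\alpha_0)=-2\int_0^\infty sK=0$.
Integrating the piecewise polynomials in the other two conditions gives
\begin{subequations}
\begin{align}
54\,\Delta^{-1}\!\int(\alpha'^2-\tfrac14)&=288\mu^2-360\mu\nu+288\nu^2+93\mu+12\nu-10,\\
1080\,\Delta^{-3}\!\int(\alpha^2-\alpha_0^2)&=1872\mu^2-504\mu\nu+1440\nu^2+1851\mu+2220\nu-50 .
\end{align}
\end{subequations}
Consider the rectangle $0.06\le\mu\le0.09$, $-0.07\le\nu\le-0.02$. The first polynomial is negative on the side
$\mu=0.06$ and positive on the side $\mu=0.09$. The second is negative on the side $\nu=-0.07$ and positive on the side
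$\nu=-0.02$. By the Poincar\'e--Miranda theorem they have a common zero. Numerically,
$(\mu,\nu)\approx(0.07533,-0.04733)$ and
\begin{equation}\label{nine}
\Delta\,(c_1,c_2,c_3,c_4)\approx(1.23261,\,-0.66861,\,0.26464,\,-0.04733).
\end{equation}
For $V=0$ this nine-point scheme has an error of $O(\Delta^3)$ in class 2 and of $O(\Delta^4)$ in class 3.

A wider window damps the measurement noise, as in the pre-averaging method \cite{jacod09}. It also allows $\beta$ to
be close to $\alpha$, which reduces the term (\ref{residual}). App.~\ref{app_wide} shows that for every sufficiently
large integer $\theta/\Delta$ there is a symmetric scheme that satisfies Eqs.~(\ref{cond1}) and (\ref{cond2}), with
\begin{equation}\label{wide}
|\alpha'|+|\beta'|\le C,\qquad \sum_j(b_j^2+c_j^2)\le C\frac{\Delta}{\theta^3},\qquad
\int(\alpha-\beta)^2\le C\frac{\Delta^4}{\theta}.
\end{equation}
The three bounds in Eq.~(\ref{upper}) then are of the orders
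\begin{equation}
\theta^2+\frac{V\Delta}{\theta^3},\qquad \theta^4+\frac{\Delta^4}{\theta}+\frac{V\Delta}{\theta^3},\qquad
\theta^4+\frac{V\Delta}{\theta^3}.
\end{equation}
Choosing $\theta$ of the order of $E_1^{1/2}$, $E_2^{1/4}$ and $E_3^{1/4}$ respectively proves the following.

\begin{theorem}\label{thm_upper}
Let $i\in\{1,2,3\}$, let $V\le1$ and let $\Delta$ be below an absolute constant. There is a symmetric scheme,
depending only on $i$, $\Delta$ and $V$ and with half-width $\theta$ as just chosen, such that
\[
|e(\phi,\tau)|\le CE_i\qquad\text{for }2\theta\le\tau\le1
\]
holds for every admissible process of class $i$ and every test function $\phi$. The constant depends only on $N$ and on
bounds for the growth and the derivatives of $f$, $g$, $\phi$ and for the moments of $Y$.
\end{theorem}

To see what this means for an SMA, take a test function $\chi$ as a smooth bin and put
$\phi(y,y')=\chi(y)(y'-y)^r$, with the dyadic power $r=1$ or $2$. The true expectation is a smooth function of $\tau$
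that vanishes at zero and has the slope $\av{\chi(Y)D^{(r)}(Y)}$ there. Fit the functions $\{\tau,\dots,\tau^d\}$ to
the reconstructed moments at the lags $\tau_0,\dots,d\tau_0$ in $[2\theta,1]$. The fitted slope then has the bias
\begin{equation}
O(E_i/\tau_0+\tau_0^d).
\end{equation}
For $V=0$ and $\tau_0=2\theta$, the bias is $O(\Delta)$ with the five-point scheme. In class 3 it is $O(\Delta^3)$ with
the nine-point scheme and $d=3$. With the wide schemes it tends to zero even if $V$ is fixed. No factor $3/2$ and no
drift correction are needed.

\section{Resolution of a scheme}
\label{sec_resolution}

\noindent From now on the scheme is arbitrary. All lower bounds will be obtained by showing that a small moment error
forces $k$ to act like a point mass on a short time scale. A step function cannot do this below the scale $\Delta$,
and above that scale it needs large weights.

Fix a smooth function $\varphi_0$, supported in $(-\frac12,\frac12)$, that equals one near zero and has
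$\int\varphi_0=0$. Fix a smooth odd function $\varphi_1$, supported in $\frac12<|s|<1$, with $\int_0^1\varphi_1=1$.
We say that a scheme {\em resolves} the scale $\ell$ if there is a time $t_0$ such that
\begin{equation}\label{def_resolve}
\int k(t_0+t)\,\varphi(t/\ell)\,dt\ge\frac12\qquad
\text{for all }\varphi=\varphi_0+\kappa\varphi_1,\quad|\kappa|\le\|\varphi_0\|_1 .
\end{equation}
If $\ell<\Delta/2$, then $k(t_0+\ell s)$ has at most one jump in $[-1,1]$. If there is a jump at
$s_0\in[-\frac12,\frac12]$, choose $\kappa=-\int_{s_0}^1\varphi_0$, and otherwise choose $\kappa=0$. In both cases the
integral in Eq.~(\ref{def_resolve}) vanishes. So a resolved scale satisfies $\ell\ge\Delta/2$.

For $\varphi=\varphi_0$, the Cauchy--Schwarz inequality gives $1\le C\ell\|k\|_2^2$. The same integral also equals
$\ell\sum_jc_j\Phi_0((j\Delta-t_0)/\ell)$, where $\Phi_0$ is the compactly supported primitive of $\varphi_0$. This sum
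has at most $C\ell/\Delta$ non-zero terms, so $1\le C\ell^3\Delta^{-1}\sum c_j^2$. A scheme that resolves $\ell$
therefore satisfies
\begin{equation}\label{resolution}
\ell\ge\frac\Delta2,\qquad \|k\|_2^2\ge\frac c\ell,\qquad \sigma^2\ge c\,\frac{V\Delta}{\ell^3}.
\end{equation}

The moments of the test cases will be expressed by
\begin{equation}
z(t):=\int e^{-|t-s|}k(s)\,ds,\qquad Z_n:=\int z^n\,dt,\qquad
v_\gamma:=\iint k(s)k(t)e^{-\gamma|t-s|}\,ds\,dt .
\end{equation}
For a point mass in place of $k$ one would obtain $z_0(t):=e^{-|t|}$, $Z_n=2/n$ and $v_\gamma=1$. Since $z-z''=2k$,
we have $v_1=\frac12\|z\|_{H^1}^2$, where $\|z\|_{H^1}^2=\int(z^2+z'^2)$. Likewise
$z(0)=\frac12\int(zz_0+z'z_0')$.

Let $M:=\max z$, which is positive because $\int z=2$. A shift of $k$ changes none of $Z_n$, $v_\gamma$ and $M$, nor
the scales that are resolved. If the maximum is moved to $t=0$, then $\zeta:=z-z_0$ satisfies
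\begin{equation}\label{H1}
\tfrac12\|\zeta\|_{H^1}^2=v_1+1-2M,\qquad M^2\le v_1 .
\end{equation}
After any shift, and for $\varphi_\ell(t):=\varphi(t/\ell)$ with $\varphi$ as in Eq.~(\ref{def_resolve}),
\begin{equation}\label{pairing}
\int k\varphi_\ell-1=\frac12\int(\zeta\varphi_\ell+\zeta'\varphi_\ell')
=\frac12\int\zeta\,(\varphi_\ell-\varphi_\ell'').
\end{equation}

\section{Test case with multiplicative noise}
\label{sec_mult}

\noindent Consider any admissible scalar process of the form
\begin{equation}\label{test_mult}
\dot U=-U+g(U)\,\xi,\qquad \av{U^3}\ne0 .
\end{equation}
An example is $g^2=2+\tanh U$, for which It\^o's formula gives $\av{U^3}=\av{U\tanh U}>0$. A stationary scalar
diffusion is reversible, so $\av{U(t)\,|\,U(s)}=e^{-|t-s|}U(s)$ for both orders of $s$ and $t$. For $r\le s\le t$ this
gives $\av{U(r)U(s)U(t)}=e^{-(t-r)}\av{U^3}$. By Eq.~(\ref{def_k}),
\begin{equation}\label{mom23}
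\av{U^{*2}}=v_1\av{U^2}+\sigma^2,\qquad \av{U^{*3}}=w\av{U^3},\qquad
w:=6\!\!\iiint\limits_{r<s<t}\!\!k(r)k(s)k(t)\,e^{-(t-r)}\,dr\,ds\,dt .
\end{equation}
The integration over $t$ produces
\begin{equation}\label{def_a}
a(s):=\int_s^\infty e^{-(t-s)}k(t)\,dt=\tfrac12(z+z')(s),
\end{equation}
and the integration over $r$ produces $\frac12(z-z')(s)$. Hence
\begin{equation}
w=\frac34\int(z-z'')(z^2-z'^2)=\frac34\int z\,(z^2+z'^2).
\end{equation}
Move the maximum of $z$ to $t=0$ and expand the square of $z'+z\sgn t$. This gives
\begin{equation}
v_1=M^2+\frac12\int(z'+z\sgn t)^2,\qquad w=M^3+\frac34\int z\,(z'+z\sgn t)^2 .
\end{equation}
Because $z\le M$, it follows that
\begin{equation}\label{skew}
w\le\tfrac32Mv_1-\tfrac12M^3\le v_1^{3/2}.
\end{equation}
So the ratio of reconstructed to true skewness never exceeds one. For sequences of independent variables, the
analogous fact is the basis of minimum entropy deconvolution \cite{donoho81}.

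Let $\delta$ be an upper bound for the moment error of degree three. We may assume that $\delta$ is small, since
$E_1\le2$. Eq.~(\ref{mom23}) gives $w\ge1-C\delta$, so $v_1\ge1-C\delta$ by Eq.~(\ref{skew}). The second moment then
shows that $\sigma^2\le C\delta$ and $v_1\le1+C\delta$. The first inequality in Eq.~(\ref{skew}) now yields
\begin{equation}
\tfrac12(1-M)^2(2+M)=1-\tfrac32M+\tfrac12M^3\le C\delta .
\end{equation}
By Eq.~(\ref{H1}), $\|\zeta\|_{H^1}^2\le C\delta^{1/2}$. For $\ell\le1$ the expression (\ref{pairing}) is thus at most
$C\delta^{1/4}\ell^{-1/2}$ in modulus, and the scheme resolves a scale $\ell=C\delta^{1/2}$. Eq.~(\ref{resolution})
gives $\delta\ge c\Delta^2$ and $\delta\ge cV\Delta\,\delta^{-3/2}$. This proves the first barrier.

\begin{theorem}\label{thm_mult}
For every admissible process of the form (\ref{test_mult}) there is a constant $c>0$ such that every scheme has a
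moment error of degree three of at least $cE_1$. This includes schemes that are tuned to the process.
\end{theorem}

\section{Test cases with additive noise}
\label{sec_add}

\noindent With $h(u):=\sin u+\cos u$, consider three admissible processes in two dimensions,
\begin{subequations}\label{tests}
\begin{align}
\dot U_1&=-U_1+\sqrt2\,\xi_1, & \dot U_2&=-U_2+h(U_1)+\xi_2,\label{testA}\\
\dot U_1&=-U_1+2\xi_1, & \dot U_2&=-2U_2+2\xi_2,\label{testB}\\
\dot U_1&=-X_1-2U_1+2\xi_1, & \dot U_2&=U_1+X_1-U_2+\sqrt2\,\xi_2.\label{testC}
\end{align}
\end{subequations}
The role of Eq.~(\ref{skew}) is taken by the following estimate, which is proved in App.~\ref{app_stab}.

\begin{lemma}\label{lem_stab}
There are an odd integer $n_0\ge3$ and constants $C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and
suppose that $|v_1-1|$, $|v_2-1|$ and $|Z_n-2/n|$ for $n=2,3,n_0$ are all at most $\delta$. Then, after a shift of $k$,
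\[
\|\zeta\|_\infty\le1,\qquad \int(1-e^{-|t|})\,\zeta(t)^2\,dt\le C\delta .
\]
\end{lemma}

For $\ell\le1$ the function $\varphi_\ell''$ is bounded by $C\ell^{-2}$ and supported in $c\ell\le|t|\le\ell$. The
integral of $(1-e^{-|t|})^{-1}$ over this set is bounded. In the situation of the lemma, the expression (\ref{pairing})
is therefore at most $C(\ell+\delta^{1/2}\ell^{-2})$ in modulus. So for small $\delta$ the scheme resolves a scale
$\ell=C\delta^{1/4}$. If also $\sigma^2\le C\delta$, then Eq.~(\ref{resolution}) gives
\begin{equation}\label{barrier4}
\delta\ge c\Delta^4,\qquad \delta\ge c(V\Delta)^{4/7},\qquad \|k\|_2^2\ge c\,\delta^{-1/4}.
\end{equation}

Now suppose that the moment errors of degree $n_0$ of all three processes are at most $\delta$, where $\delta$ is again
small. The variance of $U_1^*$ in Eq.~(\ref{testA}) is $v_1+\sigma^2$. The variances in Eq.~(\ref{testB}) are
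$2v_1+\sigma^2$ and $v_2+\sigma^2$. The true values are $1$, $2$ and $1$, so
\begin{equation}\label{variances}
|v_1-1|+|v_2-1|+\sigma^2\le C\delta .
\end{equation}

In Eq.~(\ref{testA}), $\int kU_2$ is the sum of $\int a(s)h(U_1(s))\,ds$ and a variable that is independent of $U_1$.
The Gaussian variable $\hat U:=\int kU_1$ has the covariance $z(s)$ with $U_1(s)$. Hence
\begin{equation}\label{tilt}
\av{h(U_1(s))\,e^{\mu\hat U}}\big/\av{e^{\mu\hat U}}=\av{h(U_1(s)+\mu z(s))} .
\end{equation}
The left hand side generates the joint cumulants of $h(U_1(s))$ with copies of $\hat U$, and every derivative of $h$ has
the mean $\pm e^{-1/2}$. The measurement noise is independent between the components and does not change mixed
cumulants. For $n\ge2$, the joint cumulant of $U_2^*$ and $n-1$ copies of $U_1^*$ thus is
\begin{equation}\label{cumulant}
\pm e^{-1/2}\int a\,z^{n-1}=\pm\tfrac12e^{-1/2}Z_n .
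\end{equation}
The true cumulant is obtained by putting $Z_n=2/n$. Since cumulants are polynomials in the moments,
$|Z_n-2/n|\le C\delta$ for $2\le n\le n_0$. So Lemma~\ref{lem_stab} applies with $C\delta$ in place of $\delta$, and
Eq.~(\ref{barrier4}) holds.

The third process compares the reconstruction of a position with that of a velocity. In Eq.~(\ref{testC}),
$U_2-X_1$ is an Ornstein--Uhlenbeck process with covariance $e^{-|t|}$ that is independent of $X_1$. The spectral
density of $X_1$ is $4/(1+\omega^2)^2$. Let $b$ be the measure with the mass $b_j$ at $j\Delta$. Then
\begin{equation}
\av{(U_2^*-X_1^*)^2}=v_1+4\|k-b\|_{H^{-2}}^2+V\sum_j(b_j^2+c_j^2),
\end{equation}
where $H^{-2}$ is the Sobolev space with the Fourier weight $(1+\omega^2)^{-2}$. The true value is one, so
$\|k-b\|_{H^{-2}}^2\le C\delta$.

The function $k(t)\sin^2(\pi t/\Delta)$ vanishes at all sampling times, together with its derivative. Its $H^2$ norm is
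at most $C\Delta^{-2}\|k\|_2$, and its integral against $k-b$ equals $\frac12\|k\|_2^2$. By duality,
\begin{equation}\label{mismatch}
\Delta^4\|k\|_2^2\le C\delta .
\end{equation}
With the last inequality in Eq.~(\ref{barrier4}) this gives $\delta^{5/4}\ge c\Delta^4$, which proves the second barrier.

\begin{theorem}\label{thm_add}
There are absolute constants $n_0$ and $c>0$ such that every scheme has a moment error of degree $n_0$ of at least
$cE_2$ for one of the three processes (\ref{tests}).
\end{theorem}

Since $\|k\|_2^2\ge1/(2\theta)$, Eq.~(\ref{mismatch}) also shows that a scheme with bounded $\theta/\Delta$ has at most
order three in class 2. The order $16/5$ requires $\theta/\Delta\ge c\Delta^{-1/5}$, as in our construction.

For $N=1$ we keep the two components of Eq.~(\ref{testB}) as separate processes and replace Eq.~(\ref{testA}) by
\begin{equation}\label{test_scalar}
\dot U=-U+\lambda h(U)+\sqrt2\,\xi,\qquad|\lambda|\le\tfrac14 .
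\end{equation}
Suppose that all their moment errors of degree $n_0$ are at most a small $\delta$. Eq.~(\ref{variances}) follows as
before, using $\lambda=0$. For $2\le n\le n_0$ let $F_n(\lambda)$ be the $n$-th cumulant of $\int kU$ minus that of
$U(0)$. Then $|F_n|\le C\delta$.

At $\lambda=0$ the derivative of $\int kU$ with respect to $\lambda$ is $\int a\,h(U)$. The calculation in
Eqs.~(\ref{tilt}) and (\ref{cumulant}) therefore gives
\begin{equation}
F_n'(0)=\pm\tfrac n2e^{-1/2}\,(Z_n-2/n).
\end{equation}
App.~\ref{app_deriv} shows that each derivative $F_n^{(j)}$ is bounded independently of the scheme. The
Landau--Kolmogorov inequality
\[
\|F'\|_\infty\le C_j\big(\|F\|_\infty+\|F\|_\infty^{1-1/j}\|F^{(j)}\|_\infty^{1/j}\big)
\]
then yields $|Z_n-2/n|\le C_j\delta^{1-1/j}$ for each $j\ge2$. So Eq.~(\ref{barrier4}) holds with $C_j\delta^{1-1/j}$ in
place of $\delta$. This proves the third barrier.

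\begin{theorem}\label{thm_scalar}
For every $\eta>0$ there is a constant $c>0$ such that every scheme has a moment error of degree $n_0$ of at least
$cE_3^{1+\eta}$ for one of the processes (\ref{test_scalar}) or for one of the components of Eq.~(\ref{testB}).
\end{theorem}

\section{Summary of results}
\label{sec_summary}

\noindent Table~\ref{tab1} collects the bounds. Theorems~\ref{thm_mult} and \ref{thm_add} extend to higher dimensions
by appending independent components to the test cases.

\begin{table}[h]
\begin{tabular}{|l|c|c|l|}
\hline
class & attainable error & lower bound & scheme for $V=0$\\
\hline
general $g$, $N\ge1$ & $E_1=\Delta^2+(V\Delta)^{2/5}$ & $cE_1$ & five points, Eq.~(\ref{five})\\
constant $g$, $N\ge2$ & $E_2=\Delta^{16/5}+(V\Delta)^{4/7}$ & $cE_2$ & $O(\Delta^{-1/5})$ points\\
constant $g$, $N=1$ & $E_3=\Delta^4+(V\Delta)^{4/7}$ & $cE_3^{1+\eta}$ & nine points, Eq.~(\ref{nine})\\
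\hline
\end{tabular}
\caption{Errors of linear schemes, up to constants. The upper bounds hold for all admissible processes of the class,
all test functions and $2\theta\le\tau\le1$. The lower bounds hold for one-time moments of the test cases.}
\label{tab1}
\end{table}

\section{Conclusions}

\noindent The first order error that Lehle and Peinke found for the forward difference can be avoided by other
weights. Without measurement noise five points suffice, and the weights do not depend on the process. With noise, a
wider scheme makes the bias of an uncorrected SMA vanish as $\Delta\to0$, even for a fixed noise level.

Further improvement is limited, however many data points a scheme combines. Velocity dependent driving noise limits
the order to two, because every scheme loses skewness. For additive noise, nonlinear forces limit the order to four.
In several dimensions the mismatch between reconstructed positions and velocities lowers it to $16/5$.

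These limits concern the statistics of a single, linearly reconstructed series. They do not apply to nonlinear
reconstructions, or to estimators such as the MEA that combine and correct the statistics of several series. We have
also not decided whether $\eta$ can be set to zero in Theorem~\ref{thm_scalar}.

\appendix

\section{Construction of wide schemes}
\label{app_wide}

\noindent The conditions (\ref{cond1}) and (\ref{cond2}) are invariant under $\alpha(s)\mapsto\theta\alpha(s/\theta)$
and the same change of $\beta$. So we may work with the half-width one and the step $1/n$, where $n=\theta/\Delta$. Put
\begin{equation}
\mathcal{F}(\alpha):=\int_{-1}^1\big(\alpha'^2-\tfrac14,\ \alpha-\alpha_0,\ \alpha^2-\alpha_0^2\big)\,ds .
\end{equation}
Let $\alpha_*$ be the nine-point solution, scaled to the half-width $1/2$. The derivative of $\mathcal{F}$ at $\alpha_*$
maps the even functions in $C_c^\infty(-1,1)$ onto $\mathbb{R}^3$. Otherwise a non-trivial relation
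$\mu_1\alpha_*''+\mu_2+\mu_3\alpha_*=0$ would hold on $(-1,1)$. But $\alpha_*=-s/2$ on $(\frac12,1)$ forces
$\mu_2=\mu_3=0$, and then $\mu_1=0$.

Hence there are even functions $\phi_1,\phi_2,\phi_3\in C_c^\infty(-1,1)$ such that $\mu=0$ is a non-degenerate zero of
the polynomial map $\mu\mapsto\mathcal{F}(\alpha_*+\sum\mu_i\phi_i)$. By the implicit function theorem, such a zero
survives a small change of the coefficients, stays non-degenerate, and moves by at most a constant times the change.

First replace $\alpha_*$ by its convolution with a narrow even mollifier. This change is small in $H^1(-1,1)$ and does
not affect the function near $\pm1$. We obtain a smooth even function $\bar\alpha$, equal to $\alpha_0$ near $\pm1$,
such that $\mu=0$ is a non-degenerate zero of $\mathcal{F}(\bar\alpha+\sum\mu_i\phi_i)$.

Next let $I_n$ denote piecewise linear interpolation at the points $j/n$, and put
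$\Pi_n\phi(s):=\phi(-1)+\int_{-1}^sI_n(\phi')$. For smooth even $\phi$, the function $\Pi_n\phi$ is even, has the same
values and derivatives at $\pm1$ as $\phi$, and differs from $\phi$ by $O(n^{-2})$ in $C^1$. For large $n$ there is
therefore a solution
\begin{equation}
\alpha=\Pi_n\Big(\bar\alpha+\sum\mu_i\phi_i\Big),\qquad\mu=O(n^{-2}),
\end{equation}
of $\mathcal{F}(\alpha)=0$. The last two components of $\mathcal{F}$ contain no derivatives, their Jacobian has rank
two, and $\|I_n\phi-\phi\|_\infty=O(n^{-2})$. In the same way there is thus a solution
$\beta=I_n(\bar\alpha+\sum\nu_i\phi_i)$ of Eq.~(\ref{cond2b}) with $\nu=O(n^{-2})$.

Extend both functions by $\alpha_0$. Then $k=-\alpha''$ and $b=-\beta''$ define a symmetric scheme with bounded
$\alpha'$ and $\beta'$ and with $\|\alpha-\beta\|_\infty=O(n^{-2})$. Each weight is $n$ times a second difference of a
function with bounded second derivative (see Eq.~(\ref{c_from_K})), and so it is $O(1/n)$. Scaling back to
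$\theta=n\Delta\le1$ gives $b_j=O(\Delta/\theta)$, $c_j=O(\Delta/\theta^2)$ and $|\alpha-\beta|=O(\Delta^2/\theta)$.
This implies Eq.~(\ref{wide}).

\section{Stability estimate for additive noise}
\label{app_stab}

\noindent Here Lemma~\ref{lem_stab} is proved. Let $(\cdot,\cdot)$ be the $L^2$ product and put
\begin{equation}
W:=1-z_0,\qquad\psi:=z_0-z_0^2,\qquad G:=(4-\p_t^2)^{-1},\qquad\|u\|_G^2:=\int(u'^2+4u^2).
\end{equation}
The restrictions of $\psi$ to the two half-lines, extended by zero, are denoted by $\psi_\pm$.

{\em A weighted inequality.} Let $u\in H^1(\mathbb{R})$ satisfy $u(0)=0$ and
$\int_0^\infty uz_0=\int_{-\infty}^0uz_0=0$. We claim that
\begin{equation}\label{hardy}
\int\frac{u^2}{W^2}\le C\|u\|_G^2,\qquad\int\frac{u^2}{W}\le\frac8{25}\|u\|_G^2 .
\end{equation}
The first bound follows from Hardy's inequality $\int u^2/t^2\le4\int u'^2$. For the second it suffices, by density and
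symmetry, to treat $u\in C_c^\infty(0,\infty)$. On this half-line $4\psi-\psi''=3z_0=3\psi/W$, so $\psi$ is the known
ground state of a Hulth\'en potential. Write $u=\psi\,r(x)$ with $x=e^{-t}$. Then
\begin{equation}\label{ground}
\|u\|_G^2-3\int\frac{u^2}W=\int_0^1x^3(1-x)^2r'^2\,dx,\qquad\int\frac{u^2}W=\int_0^1x(1-x)\,r^2\,dx,
\end{equation}
and the constraint reads $\int_0^1x(1-x)r\,dx=0$. Because of the constraint, the last integral in Eq.~(\ref{ground}) can
only increase if $r$ is replaced by $\tilde r=r-r(\frac12)$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}
\int_0^{1/2}x\,\tilde r^2\le\int_0^{1/2}x^3r'^2,\qquad\int_{1/2}^1\tilde r^2\le4\int_{1/2}^1(1-x)^2r'^2 .
\end{equation}
Hence $\int x(1-x)\tilde r^2\le8\int x^3(1-x)^2r'^2$. With Eq.~(\ref{ground}) this gives
$\|u\|_G^2\ge(3+\frac18)\int u^2/W$, as claimed.

{\em Choice of the shift.} Let $\eps\in(0,1)$ be a small absolute constant, to be fixed at the end. The constants $C$
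below do not depend on $\eps$ or $n_0$. For odd $n_0$ one has $Z_{n_0}\le M^{n_0-2}Z_2$. For $\delta\le1/n_0$ this gives
$M\ge(2n_0)^{-1/(n_0-2)}$. By Eq.~(\ref{H1}), $\|\zeta\|_{H^1}$ is then as small as we like, if $n_0$ is large and
$\delta_0$ is small.

The function $t_0\mapsto(z_0(t_0+\cdot),\psi_+-\psi_-)$ vanishes at zero and has the slope $-(z_0,\psi)<0$ there. The
corresponding function for $z$ is uniformly close to it and therefore has a zero near $t_0=0$. Shifts are continuous
in $H^1$. So $n_0$ and $\delta_0$ can be chosen such that, after a further small shift,
\begin{equation}\label{shift}
\|\zeta\|_\infty\le\|\zeta\|_{H^1}\le\eps,\qquad(\zeta,\psi_+)=(\zeta,\psi_-).
\end{equation}

{\em A functional without linear term.} By Fourier transformation and $z-z''=2k$,
\begin{equation}
J(z):=Z_3-2v_1+v_2=\int(z^3-3z^2)+9(z,Gz).
\end{equation}
Since $3Gz_0=z_0-\frac12z_0^2$, the first variation of $J$ vanishes at $z_0$. The assumptions of the lemma thus give
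\begin{equation}
J(z_0)-J(z)=3\int W\zeta^2-\int\zeta^3-9(\zeta,G\zeta)\le4\delta .
\end{equation}
By Eq.~(\ref{H1}), $z\le M\le1+\delta$, and therefore $\zeta\le\min(W,\eps)+\delta$. Put
$\tilde W:=W-\frac13\min(W,\eps)$, so that $\frac23W\le\tilde W\le W$, and put $R^2:=\int\tilde W\zeta^2$. Then
\begin{equation}\label{Rbound}
3R^2-9(\zeta,G\zeta)\le5\delta .
\end{equation}

{\em Three small components.} We have $R\le\eps$. Splitting the integral at $|t|=R/\eps$ gives
$\|\zeta\|_2^2\le C\eps R$. Furthermore,
\begin{equation}
Z_2-1=2(\zeta,z_0)+\|\zeta\|_2^2,\qquad Z_3-\tfrac23=3(\zeta,z_0^2)+O(\|\zeta\|_2^2).
\end{equation}
Together with Eq.~(\ref{shift}) and $\psi_++\psi_-=z_0-z_0^2$, this shows that
\begin{equation}\label{three}
|(\zeta,z_0^2)|+|(\zeta,\psi_+)|+|(\zeta,\psi_-)|\le C(\delta+\eps R).
\end{equation}

{\em The remaining component.} In the scalar product belonging to $\|\cdot\|_G$, the product of $G\zeta$ with any
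$\phi\in H^1$ equals $(\zeta,\phi)$. Let $u$ be the part of $G\zeta$ that is orthogonal to $z_0^2$, $\psi_+$ and
$\psi_-$ in this scalar product. By Eq.~(\ref{three}),
\begin{equation}\label{split}
(\zeta,G\zeta)=\|G\zeta\|_G^2\le\|u\|_G^2+C(\delta+\eps R)^2,\qquad\|u\|_G^2=(\zeta,u).
\end{equation}
Orthogonality to $z_0^2=e^{-2|t|}$ means $u(0)=0$. Orthogonality to $\psi_\pm$ then means that $uz_0$ has the integral
zero on each half-line. So Eq.~(\ref{hardy}) applies. Since $1/\tilde W\le1/W+\eps/(2W^2)$, we find
\begin{equation}
\|u\|_G^4=(\zeta,u)^2\le R^2\int\frac{u^2}{\tilde W}\le\Big(\frac8{25}+C\eps\Big)R^2\|u\|_G^2 .
\end{equation}
Inserting this into Eqs.~(\ref{split}) and (\ref{Rbound}) gives $(\frac3{25}-C\eps)R^2\le C\delta$. For sufficiently
small $\eps$ it follows that $\int W\zeta^2\le\frac32R^2\le C\delta$, which proves the lemma.

\section{Derivatives of the cumulants}
\label{app_deriv}

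\noindent The stationary solutions of Eq.~(\ref{test_scalar}) can all be constructed from the same noise by solving
\begin{equation}
U(t)=U^0(t)+\lambda\int_{-\infty}^te^{-(t-s)}h(U(s))\,ds,
\end{equation}
where $U^0$ is the solution for $\lambda=0$. Since $|\lambda h'|<1/2$, this is a contraction for $U-U^0$ in the supremum
norm. So $U(t)$ is smooth in $\lambda$, and its derivatives of order $j\ge1$ are bounded by deterministic constants
$C_j$. Its Malliavin derivative with respect to the noise at a time $r\le t$ is
\begin{equation}
\nabla_rU(t)=\sqrt2\,\exp\int_r^t\big[\lambda h'(U(s))-1\big]\,ds .
\end{equation}
Differentiating in $\lambda$ gives $|\nabla_r\p_\lambda^j[\lambda h(U(t))]|\le C_je^{-(t-r)/4}$. Moreover, by
Eq.~(\ref{def_a}),
\begin{equation}
\int kU=\sqrt2\int a(t)\,\xi(t)\,dt+\int a(t)\,\lambda h(U(t))\,dt,\qquad\|a\|_2^2=v_1/2 .
\end{equation}
By Young's inequality, $\nabla_r\p_\lambda^j\int kU$ is therefore dominated by a deterministic function of $r$ whose
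$L^2$ norm is at most $C_jv_1^{1/2}$.

The Clark--Ocone formula \cite{nualart06} writes a centered variable as the It\^o integral of the conditional
expectation of its Malliavin derivative. With the Burkholder--Davis--Gundy inequality, it bounds every centered moment of
$\p_\lambda^j\int kU$ in terms of $v_1$, and $v_1$ is bounded by Eq.~(\ref{variances}). For $n\ge2$, the derivatives of
the $n$-th cumulant of $\int kU$ are sums of joint cumulants of order $n$ of these variables, and these depend on centered
moments only. The cumulants of $U(0)$ are smooth in $\lambda$ and do not involve the scheme. Hence every $F_n^{(j)}$ is
bounded independently of the scheme.

\begin{thebibliography}{99}
\bibitem{friedrich11} R.~Friedrich, J.~Peinke, M.~Sahimi, and M.~R.~Rahimi Tabar, Phys. Rep. {\bf 506}, 87 (2011).
\bibitem{lehle15} B.~Lehle and J.~Peinke, Phys. Rev. E {\bf 91}, 062113 (2015), arXiv:1412.2238.
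\bibitem{gloter00} A.~Gloter, ESAIM Probab. Stat. {\bf 4}, 205 (2000).
\bibitem{pedersen16} J.~N.~Pedersen, L.~Li, C.~Gr\u{a}dinaru, R.~H.~Austin, E.~C.~Cox, and H.~Flyvbjerg,
Phys. Rev. E {\bf 94}, 062401 (2016).
\bibitem{ferretti20} F.~Ferretti, V.~Chard\`es, T.~Mora, A.~M.~Walczak, and I.~Giardina,
Phys. Rev. X {\bf 10}, 031018 (2020).
\bibitem{brueckner20} D.~B.~Br\"uckner, P.~Ronceray, and C.~P.~Broedersz, Phys. Rev. Lett. {\bf 125}, 058103 (2020).
\bibitem{low26} Y.~I.~Low, {\em Comment on ``Inferring the dynamics of underdamped stochastic systems''},
arXiv:2604.06037 (2026).
\bibitem{md25} {\em Correcting systematic errors in the likelihood optimization of underdamped Langevin models of
molecular dynamics trajectories}, arXiv:2506.16272 (2025).
\bibitem{gjf19} N.~Gr{\o}nbech-Jensen and O.~Farago, {\em Defining velocities for accurate kinetic statistics in the
GJF thermostat}, arXiv:1908.09225 (2019).
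\bibitem{gj24} N.~Gr{\o}nbech-Jensen, {\em On the definition of velocity in discrete-time, stochastic Langevin
simulations}, arXiv:2405.16321 (2024).
\bibitem{sheng89} Q.~Sheng, IMA J. Numer. Anal. {\bf 9}, 199 (1989).
\bibitem{suzuki91} M.~Suzuki, J. Math. Phys. {\bf 32}, 400 (1991).
\bibitem{platen99} P.~E.~Kloeden and E.~Platen, {\em Numerical Solution of Stochastic Differential Equations}
(Springer, Berlin, 1999).
\bibitem{jacod09} J.~Jacod, Y.~Li, P.~A.~Mykland, M.~Podolskij, and M.~Vetter,
Stochastic Process. Appl. {\bf 119}, 2249 (2009).
\bibitem{donoho81} D.~Donoho, {\em On minimum entropy deconvolution}, in {\em Applied Time Series Analysis II}
(Academic Press, New York, 1981), p.~565.
\bibitem{nualart06} D.~Nualart, {\em The Malliavin Calculus and Related Topics}, 2nd ed. (Springer, Berlin, 2006).
\end{thebibliography}

\end{document}
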